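# Pareto-Optimal Amortizations under a DBN Exposure Model: Tight Size Bounds and Near-Optimal Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

A system that answers the same query many times can trade user utility against fairness of exposure by varying its rankings. For the Dynamic Bayesian Network (DBN) exposure model with $n$ items, Kletti, Renders and Loiseau (SIGIR 2022) gave two $O(n^3)$ algorithms. One builds the Pareto front of this trade-off, and the other realizes a chosen point with at most $n$ rankings.

We improve both. For meritocratic and demographic fairness we solve the two problems exactly, with compact outputs, in $O(n\log n)$ time, which is optimal. For arbitrary merits, let $I$ be the number of item pairs on which merit and relevance disagree. We prove that the front has at most $n-1+2I$ segments, and we compute it in $O((n+I)\log n)$ time from a single lower envelope of planes. We also construct fronts with $n^2-O(n\log n)$ segments. The size bound is therefore asymptotically tight, including its leading constant, and the earlier Pareto algorithm, which returns at most $n$ points, is not correct for all merits.

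## 1 Introduction

Ranking by decreasing relevance serves users well, but it can give very different exposures to items of similar merit. A distribution over rankings can correct this at some cost in utility. To choose one, a decision-maker needs to see all the Pareto-optimal trade-offs and then convert one of them into actual rankings.

Kletti, Renders and Loiseau [1] study both tasks in the DBN model, where the exposure of an item depends on the relevance of the items above it. They work in the *DBN-expohedron*, the polytope of achievable expected exposures. Their Pareto algorithm starts at the fair point, moves in the direction of steepest utility, and stays on every face that it reaches.

When merit and relevance disagree, the true front may have to leave a face, and it may do so quadratically often. We therefore take a different route. We identify in advance a short list of constraints that contains every constraint needed anywhere on the front. Each one becomes a plane in $\mathbb R^3$, and the front is read from the lower envelope of these planes.

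Our contributions are the following.

1. We express any feasible exposure as a distribution over at most $n$ rankings in $O(n\log n)$ time (Theorem 1). The distribution takes $O(n)$ space, and each ranking is produced in $O(n)$ time.
2. For every merit vector, we bound the front by $n-1+2I$ segments and compute it in $O((n+I)\log n)$ time (Theorem 2). This is $O(n\log n)$ for meritocratic and demographic fairness, and $O(n^2\log n)$ in all cases.
3. We prove that the front can have $n^2-O(n\log n)$ segments (Theorem 3), and that both $O(n\log n)$ bounds are optimal (Proposition 4).

All proofs are in Appendix A.

## 2 Related Work

*Expohedra.* The expohedron was introduced in [2] for the Position Based Model (PBM), with $O(n^2\log n)$ algorithms for both tasks. The Pareto algorithm there assumes that the target is ordered like the relevances. The DBN version [1] takes $O(n^3)$ time, relies on bisection, and is stated without that assumption. Mai et al. [3] trace the front for group fairness in the PBM, without bounding its number of segments.

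*Filter ordering.* The DBN exposure formula also gives the load on a filter in a pipeline. In that setting Kodialam [4] used the polymatroid structure to maximize throughput in $O(n^3\log n)$ time. Condon, Deshpande, Hellerstein and Wu [5] obtained $O(n^2)$ time with at most $n$ orderings, which already improves on the decomposition of [1]. Hellerstein, Özkan and Sellie [6] obtained $O(n\log n)$ time with a compressed output, but that output can represent exponentially many orderings.

Theorem 1 achieves both guarantees together. Its basic step, which swaps two adjacent groups and merges them, follows the approach of [5]. What we add is an implementation with a constant number of heap operations per step, and an encoding of linear size. Related quadratic decompositions are known for the permutahedron [7] and for the single-machine scheduling polytope [8].

*Projection curves.* The front is the Euclidean projection of a ray onto the expohedron. Gupta, Mortagy and Pokutta [9] study such curves. They give an exponential bound on the number of breakpoints for general polytopes and linear bounds for simplices and cubes, and they ask for further classes with few breakpoints. We know of no earlier polynomial bound for expohedra that holds for every target.

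Our tools are classical: the theorems of Edmonds [10] and Fujishige [11] on base polytopes, the sweep of a line arrangement, and lower envelopes [12, 13].

## 3 Model

*Setting.* We use the model of [1]. The items are $N=\{1,\dots,n\}$, with relevances $\rho\in[0,1]^n$. The parameters are $\gamma\in[0,1)$ and $\kappa\in[0,1]$. A *prefix* of a ranking is the set of its first $k$ items, for some $0\le k\le n$. A ranking *sorts* a vector if it lists the coordinates in non-increasing order. Running times count arithmetic operations and comparisons on real numbers.

*Exposure model.* Put
$$a_i=\gamma(1-\kappa\rho_i),\qquad w_i=1-a_i=1-\gamma+\gamma\kappa\rho_i>0,\qquad a(S)=\prod_{i\in S}a_i .$$
If $S$ is the set of items above $i$ in a ranking $\pi$, the exposure of $i$ is $\mathcal E_i(\pi)=a(S)$. The DBN-expohedron $\Pi$ is the convex hull of the vectors $\mathcal E(\pi)$. Note that $\rho_i/w_i$ is a strictly increasing function of $\rho_i$.

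*Utility and unfairness.* A non-zero merit vector $\mu\ge0$ determines the *target* $x^*\in\Pi$. The target is proportional to $\mu+K\mathbf 1$, where $K\ge0$ is the least value for which such a point of $\Pi$ exists. The utility of $x\in\Pi$ is $U(x)=\rho^\top x$, and its unfairness is $F(x)=\|x-x^*\|_2$.

*Optimization problem.* The *Pareto front* is the set of non-dominated points of $\Pi$ when $U$ is maximized and $F$ is minimized. The normalizations in [1] do not change this set. We measure disagreement between merit and relevance by
$$I=\bigl|\{(i,j):\mu_i>\mu_j,\ \rho_i<\rho_j\}\bigr|\le\binom n2 .$$
Replacing $\mu$ by $x^*$ leaves $I$ unchanged. Meritocratic fairness ($\mu=\rho$) and demographic fairness ($\mu=\mathbf 1$) both have $I=0$.

## 4 The DBN-expohedron

This section collects known facts in the form we need. Let $f(S)=1-a(S)$, and for $y\in\mathbb R^n$ define the *slack*
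$$g_y(S)=f(S)-\sum_{i\in S}w_iy_i .$$
The set $S$ is *tight* for $y$ if $g_y(S)=0$. For $j\notin S$ we have
$$g_y(S\cup\{j\})-g_y(S)=w_j\bigl(a(S)-y_j\bigr).\tag{1}$$
Since $a(S)$ does not increase with $S$, both $f$ and $g_y$ are submodular. Equation (1) also shows that every prefix of $\pi$ is tight for $\mathcal E(\pi)$.

**Proposition 1** (cf. [4, 10]). *A vector $x$ lies in $\Pi$ if and only if $g_x(N)=0$ and $g_x(S)\ge0$ for all $S\subseteq N$.*

The minimum of the slack is attained at a threshold set.

**Lemma 1.** *The function $g_y$ has a largest minimizer $M=M(y)$. It satisfies $y_i\ge a(M\setminus\{i\})$ for $i\in M$, and $y_j<a(M)$ for $j\notin M$. Hence*
$$M=\{i:y_i\ge a(M)\},$$
*and $M$ is a prefix of every ranking that sorts $y$.*

*Remark 1.* To test whether $f(N)(\mu+K\mathbf 1)/w^\top(\mu+K\mathbf 1)$ lies in $\Pi$, it therefore suffices to check the prefixes of one ranking that sorts $\mu$. After clearing the denominator, these inequalities are linear in $K$. So $x^*$ is obtained exactly in $O(n\log n)$ time.

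The next lemma is Fujishige's optimality condition [11] in our coordinates.

**Lemma 2.** *Let $x$ be the Euclidean projection of $z\in\mathbb R^n$ onto $\Pi$, and define multipliers $\lambda_i$ by $x_i=z_i+\lambda_iw_i$. For every $\lambda\in\mathbb R$, the set $\{i:\lambda_i\le\lambda\}$ is tight for $x$ and equals $M(z+\lambda w)$. Moreover,*
$$\min_S g_{z+\lambda w}(S)=-\sum_i w_i^2\max(\lambda-\lambda_i,0),\tag{2}$$
*and the minimizer is unique if $\lambda$ is not one of the multipliers.*

## 5 Our proposed algorithms

### 5.1 Carathéodory decomposition

We deliver rankings during a time interval $[0,1)$. The current ranking is a concatenation of *blocks*, each with a fixed internal order. Between two adjacent blocks we keep a number called their *gap*. When a gap reaches zero, the two blocks exchange places and stay joined from then on.

Below, $(p,q]$ denotes a block whose items are $p+1,\dots,q$, in some order.

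**Algorithm 1** (input: $x\in\Pi$).

1. Relabel the items so that $x_1\ge\dots\ge x_n$. Compute $P_0=1$ and $P_k=a_1\cdots a_k$.
2. At time $\tau=0$, each item is a block. The gap between $q$ and $q+1$ is $x_q-a_{q+1}x_{q+1}$.
3. As $\tau$ grows, the gap between $(p,q]$ and $(q,u]$ decreases at rate $P_p-P_u$. Keep in a heap the time at which each gap reaches zero, using $\infty$ if its rate is zero.
4. While the heap contains a time smaller than $1$, advance $\tau$ to the smallest one. Let $B$ and $C$ be the blocks to the left and right of that gap.
   - Replace them by one block, consisting of $C$ followed by $B$.
   - Create a node labelled $\tau$, with left child $B$ and right child $C$.
   - Leave the values of the neighbouring gaps unchanged, and update their rates and heap keys.
5. Return the resulting ordered forest.

To obtain the ranking $\pi_\tau$ used at time $\tau$, read the trees from left to right, visiting the right child first at exactly those nodes whose label is at most $\tau$.

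**Theorem 1.** *Algorithm 1 takes $O(n\log n)$ time and $O(n)$ space, and*
$$x=\int_0^1\mathcal E(\pi_\tau)\,d\tau .$$
*There are at most $n$ distinct rankings $\pi_\tau$. Their weights are the differences between consecutive labels, with $0$ and $1$ added at the ends. Each ranking is read from the forest in $O(n)$ time.*

### 5.2 Pareto-front identification

We first show why staying on faces is not enough.

*Example 1.* Let $\gamma=\frac12$, $\kappa=0$, $\rho=(1,\frac14,0)$ and $\mu=x^*=(0.83,0.27,0.65)$. Algorithm 4 of [1] moves in the direction $(7,-2,-5)$ until it reaches $(0.9,0.25,0.6)$. It then follows the face $x_2=\frac14$ to the vertex $(1,\frac14,\frac12)$, where its direction becomes zero. This vertex has utility $17/16$, whereas the maximum is $9/8$.

For $t\ge0$, let $x(t)$ be the unique minimizer of $\frac12F^2-tU$ on $\Pi$. Equivalently, $x(t)$ is the projection of $x^*+t\rho$, so it is continuous in $t$. Write $\lambda_i(t)$ for its multipliers, so that
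$$x_i(t)=x_i^*+t\rho_i+\lambda_i(t)w_i.\tag{3}$$
Put $L(t,\lambda)=\{i:\lambda_i(t)\le\lambda\}$. As $\lambda$ varies, these sets form a chain $\mathcal L(t)$ from $\emptyset$ to $N$. By Lemma 2, all its members are tight for $x(t)$.

*Candidate sets.* Start from a ranking that sorts $x^*$, with ties broken by decreasing relevance. For each adjacent pair with $i$ above $j$ and $\rho_i<\rho_j$, consider the crossing value $(x_i^*-x_j^*)/(\rho_j-\rho_i)$. Swap a pair with the smallest crossing value, and repeat until no such pair remains. Let $\mathcal C$ be the family of all prefixes of the rankings visited.

**Proposition 2.** *The procedure makes exactly $I$ swaps and ends with a ranking that sorts $\rho$. We have $|\mathcal C|=n+1+I$, and $\mathcal L(t)\subseteq\mathcal C$ for every $t\ge0$.*

*A planar diagram.* To each $S\in\mathcal C$ we attach the affine function
$$h_S(t,\lambda)=g_{x^*+t\rho+\lambda w}(S)=c_S-tb_S-\lambda d_S,$$
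where
$$b_S=\sum_{i\in S}w_i\rho_i,\qquad c_S=g_{x^*}(S),\qquad d_S=\sum_{i\in S}w_i^2 .$$
The *cell* $R_S$ consists of the points $(t,\lambda)$ with $t>0$ at which $h_S<h_{S'}$ for all other $S'\in\mathcal C$. It is open and convex. Its projection $J_S$ on the $t$-axis is thus an open interval, possibly empty. The finite positive endpoints of the intervals $J_S$ are the *critical values*.

**Proposition 3.** *For $t>0$, we have $(t,\lambda)\in R_S$ if and only if $S=L(t,\lambda)$ and $\lambda$ is not a multiplier of $x(t)$. In particular, $\mathcal L(t)=\{S:t\in J_S\}$. There are at most $n-1+2I$ critical values.*

The critical values cut $(0,\infty)$ into *elementary intervals*, on each of which the chain is constant. Over such an interval, the diagram has one edge $e$ for each pair $S\subset S'$ of consecutive members of the chain. Write $b_e=b_{S'}-b_S$, and define $c_e$ and $d_e>0$ likewise. The edge lies on the line $h_S=h_{S'}$, so
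$$\lambda_i(t)=\lambda_e(t):=\frac{c_e-tb_e}{d_e}\qquad(i\in S'\setminus S).\tag{4}$$
Substituting into (3), and summing over the edges above the interval, gives
$$\begin{aligned}U(x(t))&=U(x^*)+t\|\rho\|^2+\sum_e b_e\lambda_e(t),\\ F(x(t))^2&=t^2\|\rho\|^2+\sum_e\bigl(2tb_e\lambda_e(t)+d_e\lambda_e(t)^2\bigr).\end{aligned}\tag{5}$$

**Algorithm 2** (input: $\gamma,\kappa,\rho,x^*$).

1. Generate $\mathcal C$, storing only $a(S),b_S,c_S,d_S$ for each set $S$.
2. Compute the lower envelope of the planes $h_S$ over $t\ge0$, and sort the critical values.
3. Scan these values in increasing order. Maintain the polynomials (5) by adding the terms of an edge where it starts and subtracting them where it ends.
4. Return the critical values, the polynomials for each elementary interval, and an interval tree holding the edges by their $t$-ranges.

**Theorem 2.** *For every merit vector, the Pareto front is $\{x(t):t\ge0\}$. It is a polygonal chain with at most*
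$$n-1+2I\le n^2-1$$
*segments. Algorithm 2 computes the whole utility-unfairness curve exactly, in $O((n+I)\log n)$ time and $O(n+I)$ space. From its output, any vector $x(t)$ is obtained in $O(n\log n)$ time. All corners of the front can also be listed with all their coordinates in $O(n(n+I))$ time.*

Combining the two theorems, once the front is built, an optimal policy for any chosen trade-off costs $O(n\log n)$ further operations.

*Remark 2.* Theorem 2 also holds for a PBM with exposures $e_1\ge\dots\ge e_n\ge e_{n+1}=0$. Take $w=\mathbf 1$, $a(S)=e_{|S|+1}$ and $f(S)=e_1+\dots+e_{|S|}$. Then (1) holds, and the proofs apply with $\theta=t$ in the proof of Proposition 2. This lowers the $O(n^2\log n)$ bound for the front in [2] to $O(n\log n)$, and it also covers the targets excluded there.

## 6 Lower bounds

Quadratic fronts occur for every fixed choice of parameters with $\gamma>0$, including the values $\gamma=0.5$, $\kappa=0.7$ used in [1].

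**Theorem 3.** *Fix $\gamma\in(0,1)$ and $\kappa\in[0,1]$. For all sufficiently large $n$ and every integer $m$ with $2\le m\le n-8\log_{1/\gamma}n$, there is an instance with $I\le\binom m2$ whose front has at least $m(m-1)$ segments. Its target lies in the relative interior of $\Pi$.*

The largest possible number of segments thus lies between $n^2-O(n\log n)$ and $n^2-1$, and the coefficient of $I$ in Theorem 2 cannot be reduced. In the worst case, Algorithm 2 is within a logarithmic factor of optimal, and the time for listing all coordinates is optimal.

When $I=0$, the logarithmic factor is necessary as well.

**Proposition 4.** *Fix $\gamma\in(0,1)$ and $\kappa\in[0,1]$. An algorithm using arithmetic operations and comparisons needs $\Omega(n\log n)$ comparisons in the worst case for each of these tasks:*

1. *given $x\in\Pi$, return one ranking from the support of a decomposition of $x$;*
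2. *given $\rho$, with $\mu=\rho$ or $\mu=\mathbf 1$, return the largest utility on the front.*

## 7 Conclusion

For meritocratic and demographic fairness, exact Pareto-optimal amortization in the DBN model has the same complexity as sorting. For other merits, each pair on which merit and relevance disagree adds at most two segments to the front, and there are instances where essentially every pair does. We leave open whether the front can be computed in time nearly linear in $n$ plus its actual number of segments, which may be much smaller than $I$. Our guarantees concern exact arithmetic, and we have not evaluated floating-point implementations.

## References

[1] T. Kletti, J.-M. Renders, P. Loiseau. Pareto-optimal fairness-utility amortizations in rankings with a DBN exposure model. SIGIR 2022. arXiv:2205.07647.

[2] T. Kletti, J.-M. Renders, P. Loiseau. Introducing the expohedron for efficient Pareto-optimal fairness-utility amortizations in repeated rankings. WSDM 2022. arXiv:2202.03237.

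[3] P. D. Mai et al. Towards efficient Pareto-optimal utility-fairness between groups in repeated rankings. arXiv:2402.14305.

[4] M. Kodialam. The throughput of sequential testing. IPCO 2001.

[5] A. Condon, A. Deshpande, L. Hellerstein, N. Wu. Algorithms for distributional and adversarial pipelined filter ordering problems. ACM Transactions on Algorithms 5(2), 2009.

[6] L. Hellerstein, Ö. Özkan, L. Sellie. Max-throughput for (conservative) k-of-n testing. arXiv:1109.3401.

[7] S. Yasutake, K. Hatano, S. Kijima, E. Takimoto, M. Takeda. Online linear optimization over permutations. ISAAC 2011.

[8] R. Hoeksma, B. Manthey, M. Uetz. Decomposition algorithm for the single machine scheduling polytope. ISCO 2014.

[9] S. Gupta, H. Mortagy, S. Pokutta. A unifying perspective on descent directions for constrained minimization and switching criteria. arXiv:2006.08426.

[10] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.

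[11] S. Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. Mathematics of Operations Research 5(2), 1980.

[12] F. P. Preparata, D. E. Muller. Finding the intersection of n half-spaces in time O(n log n). Theoretical Computer Science 8, 1979.

[13] M. de Berg, O. Cheong, M. van Kreveld, M. Overmars. *Computational Geometry: Algorithms and Applications*, 3rd edition. Springer, 2008.

## Appendix A: Proofs

### Proof of Proposition 1

Edmonds' theorem [10] states the following. If $f$ is submodular and $f(\emptyset)=0$, then the polytope
$$\Bigl\{q:\ \sum_{i\in S}q_i\le f(S)\text{ for all }S,\ \ \sum_{i\in N}q_i=f(N)\Bigr\}$$
is the convex hull of the vectors $q^\pi$ given by $q_i^\pi=f(S_i\cup\{i\})-f(S_i)$, where $S_i$ is the set of items above $i$ in $\pi$. Here $q_i^\pi=w_i\mathcal E_i(\pi)$. The substitution $q_i=w_ix_i$ gives the claim. ∎

### Proof of Lemma 1

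By submodularity, the union of two minimizers is a minimizer, so a largest one exists. Removing $i\in M$ cannot decrease $g_y$, so (1) gives $y_i\ge a(M\setminus\{i\})\ge a(M)$. Adding $j\notin M$ strictly increases $g_y$, so (1) gives $y_j<a(M)$. ∎

### Proof of Lemma 2

Let $l_1<\dots<l_r$ be the distinct multipliers, and put $L_k=\{i:\lambda_i\le l_k\}$. By the first-order condition for a projection, $x$ minimizes $v\mapsto(x-z)^\top v$ over $\Pi$. For $v\in\Pi$, summation by parts gives
$$(x-z)^\top v=\sum_i\lambda_iw_iv_i=\text{const}+\sum_{k<r}(l_{k+1}-l_k)\,g_v(L_k).$$
The last sum is non-negative on $\Pi$. It vanishes at $\mathcal E(\pi)$ whenever all the $L_k$ are prefixes of $\pi$. Hence it vanishes at $x$, and every $L_k$ is tight for $x$.

Since $z_i+\lambda w_i=x_i+(\lambda-\lambda_i)w_i$, we have
$$g_{z+\lambda w}(S)=g_x(S)+\sum_{i\in S}w_i^2(\lambda_i-\lambda).$$
The set $\{i:\lambda_i\le\lambda\}$ minimizes both terms, which proves (2). Every minimizer must then minimize the second term. It therefore contains $\{i:\lambda_i<\lambda\}$ and is contained in $\{i:\lambda_i\le\lambda\}$. The remaining claims follow. ∎

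### Proof of Theorem 1

Let $r=x-\int_0^\tau\mathcal E(\pi_s)\,ds$ be the exposure still owed at time $\tau$. We show that there are numbers $r_B$, one for each block, with the following properties.

- **(a)** If $i\in B$, and $S$ is the set of items of $B$ above $i$, then $r_i=a(S)\,r_B$.
- **(b)** The gap between a block $B$ and the next block $C$ equals $r_B-a(C)r_C$, and it is non-negative.

At time $0$ these hold with $r_{\{i\}}=x_i$, because $x$ is sorted and non-negative.

*Between merges.* The items above a block $B=(p,q]$ are exactly $1,\dots,p$. So (a) is preserved, with $r_B$ decreasing at rate $P_p$. For the next block $C=(q,u]$, the quantity $r_B-a(C)r_C$ decreases at rate $P_p-a(C)P_q=P_p-P_u$. This is the rate used by the algorithm, which stops for a merge before any gap becomes negative.

*At a merge.* We have $r_B=a(C)r_C$. Hence the new block $D$, made of $C$ followed by $B$, satisfies (a) with $r_D=r_C$. The gap with a left neighbour $A$ keeps its value, since
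$$r_A-a(D)r_D=r_A-a(B)a(C)r_C=r_A-a(B)r_B .$$
The gap with a right neighbour keeps its value because $r_D=r_C$. So (b) is preserved.

*At time $1$.* The set $N$ is tight for $x$ and for every ranking, so $w^\top r=0$. Let $C=(p,n]$ be the last block. The set $S=\{1,\dots,p\}$ is a prefix of every ranking delivered, so $\sum_{i\in S}w_ir_i=-g_x(S)$. By (a) and telescoping,
$$f(C)\,r_C=\sum_{i\in C}w_ir_i=g_x(S)\ge0 .$$
Since $f(C)>0$, we get $r_C\ge0$. Applying (b) from right to left gives $r_B\ge0$ for every block, and then (a) gives $r\ge0$. As $w>0$ and $w^\top r=0$, we conclude that $r=0$.

*Complexity.* There are at most $n-1$ merges, and the ranking changes only at a merge. Each gap is stored as an affine function of $\tau$, so a merge needs $O(1)$ arithmetic and heap operations. The forest has at most $2n-1$ nodes. The merges performed by time $\tau$ are those with label at most $\tau$, so the traversal returns $\pi_\tau$. ∎

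### Proof of Proposition 2

Initially, exactly $I$ pairs have the less relevant item above the more relevant one. Each swap reduces this number by one, and the procedure stops when it is zero. A swap changes only one prefix and strictly increases its total relevance. It therefore creates exactly one new set, and $|\mathcal C|=n+1+I$.

The procedure is a sweep of the lines $\theta\mapsto x_i^*+\theta\rho_i$, starting at $\theta=0$. Indeed, a ranking that sorts $x^*+\theta\rho$ continues to do so as $\theta$ grows up to its smallest crossing value. At that value the swapped items are tied, so the next ranking also sorts the vector. The last ranking sorts it for all larger $\theta$. Thus, for every $\theta\ge0$, some visited ranking sorts $x^*+\theta\rho$.

Now fix $t\ge0$ and $\lambda\in\mathbb R$. By Lemma 2, $L(t,\lambda)=M(y)$, where
$$y=x^*+t\rho+\lambda w=x^*+\theta\rho+\lambda(1-\gamma)\mathbf 1,\qquad\theta=t+\gamma\kappa\lambda.\tag{6}$$

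- If $\theta\ge0$, a visited ranking sorts $y$, and Lemma 1 gives $M(y)\in\mathcal C$.
- If $\theta<0$, then $\lambda<0$, so $y_i<x_i^*$ for all $i$. Every non-empty $S$ then has $g_y(S)>g_{x^*}(S)\ge0$. Hence $M(y)=\emptyset\in\mathcal C$. ∎

### Proof of Proposition 3

By Proposition 2 and (2),
$$\min_{S\in\mathcal C}h_S(t,\lambda)=-\sum_iw_i^2\max(\lambda-\lambda_i(t),0).$$
If $\lambda$ is not a multiplier, $L(t,\lambda)$ is the unique minimizer, so $(t,\lambda)$ lies in its cell. If $\lambda$ is a multiplier, the right-hand side is not differentiable in $\lambda$ there, so the point lies in no cell. Every member of $\mathcal L(t)$ equals $L(t,\lambda)$ for some $\lambda$ that is not a multiplier. This proves the first two statements.

We now count the critical values. The sets $\emptyset$ and $N$ have $J_S=(0,\infty)$ and contribute none.

Let $S$ be one of the $n-1$ other prefixes of the final ranking. That ranking sorts $\rho$, and so it sorts the ratios $\rho_i/w_i$. Hence there is a $\beta$ such that $\rho_i-\beta w_i$ is non-negative on $S$ and non-positive outside $S$. The derivative of $h_{S'}$ in the direction $(1,-\beta)$ is
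$$-\sum_{i\in S'}w_i(\rho_i-\beta w_i),$$
which is minimized by $S'=S$. A ray in this direction that starts in $R_S$ therefore stays in $R_S$. So $J_S$ is empty or unbounded, and it contributes at most one critical value.

Each of the remaining $I$ sets contributes at most two. ∎

### Proof of Theorem 2

*Shape.* By (3), (4) and continuity, $x(t)$ is affine on the closure of each elementary interval. On the unbounded interval it is constant, since $\Pi$ is bounded. Call this constant $x_\infty$. By Proposition 3, the curve has at most $n-1+2I$ segments.

For $v\in\Pi$ and all large $t$, optimality gives $U(x_\infty)\ge U(v)-F(v)^2/(2t)$. Letting $t\to\infty$ shows that $x_\infty$ maximizes $U$.

*Pareto optimality.* Each $x(t)$ is non-dominated, being the unique minimizer of $\frac12F^2-tU$. Conversely, let $v$ be non-dominated. Then $U(x^*)\le U(v)\le U(x_\infty)$. Since $x(0)=x^*$, continuity gives a $t$ with $U(x(t))=U(v)$. If $v\ne x(t)$, uniqueness of the minimizer gives $F(x(t))<F(v)$, a contradiction. So the front is the curve. The same argument shows that $U$ is injective on the front.

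*Construction.* The sweep is run with a heap of crossing values, and each swap changes $O(1)$ entries. A new prefix is the unchanged preceding prefix plus one item, so its four numbers are computed in $O(1)$ time.

The intersection of $k$ half-spaces in $\mathbb R^3$ has size $O(k)$ and is computable in $O(k\log k)$ time [12, 13]. This gives the lower envelope, with $k=O(n+I)$ and $\log k=O(\log n)$. In step 3, each edge causes at most two updates of polynomials of degree at most two. An interval tree on $k$ intervals takes $O(k)$ space and $O(k\log k)$ time to build, and reports the $s$ intervals containing a given point in $O(\log k+s)$ time [13]. The stated time and space bounds follow.

*Recovering a point.* Given $t$, find an elementary interval whose closure contains $t$, and choose $t'$ inside it. Report the at most $n$ edges above $t'$, and sort them by height. If $R_{S'}$ is the cell just above an edge $e$, then $S'=L(t',\lambda_e(t'))$. By Lemmas 1 and 2,
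$$i\in S'\iff x_i^*+t'\rho_i+\lambda_e(t')w_i\ge a(S').$$
This test takes constant time. For each item, a binary search finds the lowest edge that passes the test. Equations (3) and (4) for that edge give $x_i(t)$. The total time is $O(n\log n)$.

*Listing all corners.* Store every candidate as a bit vector. While scanning the critical values, maintain for each item the number of members of $\mathcal L(t)$ that contain it. Each candidate enters and leaves the chain at most once, at a cost of $O(n)$. On each elementary interval, bucket sorting these counters recovers the chain, and (3) and (4) give the segment in $O(n)$ time. The total is $O(n(n+I))$. ∎

### Proof of Theorem 3

All implied constants depend only on $\gamma$, and $n$ is taken sufficiently large. The idea is to let a few relevant items absorb almost all of the exposure. The other items then reverse their order, one pair at a time.

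**Step 1: the instance.** Call $1,\dots,m$ the *tail* and $H=\{m+1,\dots,n\}$ the *head*. We have $|H|\ge2$ and $a(H)\le\gamma^{|H|}\le n^{-8}$. Put
$$p_i=i+2ni^2\le3n^3\quad(i\le m),\qquad\varepsilon=\frac1{18n^6},\qquad\eta=\frac{(1-\gamma)(\gamma/4)^n}{n^6}.$$
For $i<j$, the integer $p_i+p_j$ determines $i+j$ and $i^2+j^2$, because $i+j<2n$. These $\binom m2$ sums are therefore distinct.

For a tail item, define $\rho_i$ and $\mu_i$ by
$$\rho_i/w_i=p_in^{-8},\qquad\mu_i=w_i(1-\varepsilon p_i^2).$$
The function $\rho\mapsto\rho/(1-\gamma+\gamma\kappa\rho)$ increases continuously from $0$ and is at least $\rho$ on $[0,1]$. So $\rho_i$ exists and is smaller than $\frac12$. Also $w_i/2\le\mu_i\le1$.

Give every head item merit $1$ and relevance $\frac12$, except that $\rho_n=\frac12+\eta$. Only pairs within the tail can count towards $I$, so $I\le\binom m2$.

**Step 2: the target.** Let $\zeta=f(N)/w^\top\mu=\Theta(1/n)$. There are constants $c,C>0$ with $c/n\le\zeta w_i\mu_i\le C/n$ for all $i$. Let $\emptyset\ne S\ne N$.

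- If $|S|<(1-\gamma)n/C$, then $\sum_{i\in S}\zeta w_i\mu_i<1-\gamma\le f(S)$.
- Otherwise, $\sum_{i\in S}\zeta w_i\mu_i\le1-c/n<1-\gamma^{|S|}\le f(S)$.

By Proposition 1, $\zeta\mu$ lies in the relative interior of $\Pi$. Hence $x^*=\zeta\mu$.

**Step 3: sets in the chain.** Write $t=\zeta\varepsilon n^8s$ with $0\le s\le7n^3$. Then $t$ ranges over an interval $[0,T]$ with $T=O(n^4)$. Let $y=x^*+t\rho+\lambda w$. For tail items,
$$y_i=w_i(\lambda+u_i(s)),\qquad u_i(s)=\zeta+\zeta\varepsilon p_i(s-p_i)\le3\zeta,$$
and
$$u_i(s)-u_j(s)=\zeta\varepsilon(p_i-p_j)(s-p_i-p_j).\tag{7}$$

Suppose that $s\in\frac12+\mathbb Z$. Then $t=\Omega(n)$, and by (7) any two values $u_i(s)$ differ by at least $\zeta\varepsilon/2$. Let $Q$ consist of the $k$ tail items with the largest values, where $1\le k<m$. Choose $-\lambda$ halfway between the $k$-th and the $(k+1)$-th largest value. Then:

- for $i\in H$, we have $y_i\ge t/2-3\zeta\ge1$;
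- for $i\in Q$, we have $y_i\ge(1-\gamma)\zeta\varepsilon/4\ge n^{-8}\ge a(H)$;
- for all other items, we have $y_i<0$.

By Lemma 1, the first and third facts give $H\subseteq M(y)\subseteq H\cup Q$. So $a(M(y))\le a(H)$, and the second fact gives $M(y)=H\cup Q$. Hence $H\cup Q\in\mathcal L(t)$.

**Step 4: $x(t)$ is injective on $[0,T]$.** We claim that $\lambda_{n-1}(t)=\lambda_n(t)$ on this interval. Otherwise some set $L=L(t,\lambda)$ contains one of the two items, say $i$, and not the other, say $j$. All relevances are at most $\frac34$, so all $a_k\ge\gamma/4$. Lemma 1 gives
$$y_i-y_j>a(L\setminus\{i\})-a(L)=w_i\,a(L\setminus\{i\})\ge(1-\gamma)(\gamma/4)^n=n^6\eta .$$

On the other hand, $x_i^*=x_j^*$, so (6) gives $|y_i-y_j|=|\theta|\eta$. Since $L\ne\emptyset$, the proof of Proposition 2 shows that $\theta\ge0$. Since $\lambda w_j\le y_j<1$, we have $\lambda<1/(1-\gamma)$. Thus $0\le\theta\le T+1/(1-\gamma)\le n^6$, which is a contradiction.

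By the claim and (3),
$$\frac{x_n(t)-x_n^*}{w_n}-\frac{x_{n-1}(t)-x_{n-1}^*}{w_{n-1}}=t\left(\frac{\rho_n}{w_n}-\frac{\rho_{n-1}}{w_{n-1}}\right).$$
The coefficient of $t$ is positive, so $x(t)$ determines $t$ on $[0,T]$.

**Step 5: two corners for each pair.** Fix tail items $i<j$. Let $t^-$ and $t^+$ correspond to $s=p_i+p_j-\frac12$ and $s=p_i+p_j+\frac12$. By (7) and the distinctness of the sums, the orders of the $u$-values at these two times differ only on the pair $\{i,j\}$. The two items are therefore adjacent in both orders, with $i$ first at $t^-$.

By Step 3, there is a set $S$, containing neither item, such that
$$A=S\cup\{i\}\in\mathcal L(t^-),\qquad A'=S\cup\{j\}\in\mathcal L(t^+).$$
The intervals $J_A$ and $J_{A'}$ are open, so $A$ is tight near $t^-$ and $A'$ is tight near $t^+$. The two sets are never tight together, because for $v\in\Pi$,
$$g_v(A)+g_v(A')=g_v(S)+g_v(A\cup A')+w_iw_j\,a(S)>0 .$$

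Let $t'$ be the last time in $[t^-,t^+]$ at which $A$ is tight. Let $t''$ be the first time in $[t',t^+]$ at which $A'$ is tight. Then $t^-<t'<t''<t^+$.

Suppose that $x(t')$ were in the relative interior of a segment contained in the front. Since $U$ is injective on the front and $x(t)$ is continuous, this segment would contain $x(t)$ for all $t$ near $t'$. The slack of $A$ is affine and non-negative on the segment and vanishes at an interior point, so it would vanish on the whole segment. This contradicts the choice of $t'$. The same argument applies to $x(t'')$ and $A'$.

The windows $(t^-,t^+)$ of different pairs are disjoint. By Step 4, we have found $m(m-1)$ distinct vertices of the polygonal chain, all different from its first vertex $x(0)$. The chain therefore has at least $m(m-1)$ segments. ∎

### Proof of Proposition 4

It suffices to show that the computation tree has at least $n!$ leaves, since each comparison has at most three outcomes.

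For the first task, take $\rho=0$. The vectors $\mathcal E(\pi)$ are the $n!$ distinct permutations of $(1,\gamma,\dots,\gamma^{n-1})$. They lie on a sphere, so each is an extreme point of $\Pi$. On input $\mathcal E(\pi)$, the only valid answer is $\pi$, and different answers require different leaves.

For the second task, consider the open set of vectors $\rho\in(0,1)^n$ that $\pi$ sorts strictly. On this set the answer is the polynomial $\rho^\top\mathcal E(\pi)$, as an exchange of adjacent items shows. Its linear part is $\sum_k\gamma^{k-1}\rho_{\pi(k)}$, so these $n!$ polynomials are distinct. Some leaf is reached on a subset of positive measure. The rational function of $\rho$ output at that leaf must then equal this polynomial identically. Different rankings thus require different leaves. ∎
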